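# Relaxing Instrument Exogeneity with One Binary Proxy and a Monotone First Stage

Claude

*Autonomous unpublished manuscript*

## Abstract

Instruments that are exogenous only given an unobserved confounder $U$ can be repaired with proxies that are complete for $U$. A proxy with finitely many values is never complete for a continuous confounder. We show that one binary proxy can nevertheless suffice when the treatment is continuous and strictly increasing in a scalar disturbance. Our control variable is the joint distribution, given the instruments $Z$, of the proxy and the conditional rank of the treatment. If proxy and treatment are dependent given $Z$, it is a minimal sufficient index for $U$ in three settings:

1. The disturbance is a scalar $U$ plus standard normal noise, the proxy has any continuous and strictly monotone response function, and $\mathbb E[e^{cU^2}\mid Z]<\infty$ for some $c>1/2$.
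2. The disturbance is a scalar $U$ plus any self-decomposable noise, and the response function is linear.
3. $U$ lies in any compact metric space, and the conditional density of the disturbance is generic.

Average causal effects are then identified under a common support condition. With normal noise, a bounded scalar confounder and overlap, the binary variable even identifies the disturbance, which is itself a complete proxy. The main tool is a rigidity result for monotone transformations of normal mixtures, in which the constant $1/2$ cannot be lowered.

**Keywords:** Causal Inference, Instrumental Variables, Proxies, Completeness, Control Function

## 1 Introduction

Instruments often share an unobserved cause with the outcome. Tien (2023) shows how proxies $W$ for such a common confounder $U$ restore the exogeneity of instruments $Z$. His key lemma states that any function of $Z$ which makes $Z$ and $W$ conditionally independent also makes $Z$ and $U$ conditionally independent. It requires the proxies to be complete for the confounder.

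Completeness is demanding. A proxy with $m$ values can be complete only for a confounder with at most $m$ values. Yet proxies are often survey dummies, while confounders such as ability are continuous. Completeness is also untestable in general (Canay et al., 2013). Conditions of this kind underlie proximal learning (Miao et al., 2018; Deaner, 2022), the proxy control function of Nagasawa (2018), and identification from a single proxy with a known error mechanism (Vollmer et al., 2026). Jung (2026) uses an outcome-relevant version. Ghassami et al. (2023) drop completeness and obtain bounds.

We show that the first stage can supply the missing information. Let the treatment be $A=h(Z,\eta)$, with $h$ unknown and strictly increasing in $\eta$. If the confounder affects the treatment, $\eta$ is a continuous measurement of it. However, the data reveal only the rank $V$ of $\eta$ among units with the same instrument value. This rank is uniform whatever the distribution of $U$, so alone it says nothing. A binary proxy alone gives one number for each instrument value. Together they give a curve, which records where in the treatment ranking the units with $W=1$ are found.

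Our main results, theorems 1 to 3, give conditions under which this *rank curve* determines the whole distribution of $U$. The difficulty is that two different distributions of $U$ might generate distributions of $(W,\eta)$ that differ only by an increasing transformation of $\eta$. The unknown $h$ would hide this difference. We rule it out for normal noise under a tail condition, for self-decomposable noise with a linear proxy, and for generic disturbance densities with a confounder of any dimension.

The consequence for practice is simple. In these settings, the criterion $W\perp Z\mid T$ for a control variable $T$ is replaced by $W\perp Z\mid (T,V)$. The identification results of Tien (2023) then hold with one binary proxy. The researcher need not know the response function of the proxy, or which setting applies.

Three earlier ideas are close to ours. Hu and Schennach (2008) allow one of three measurements of a latent variable to be binary, but the other two must be observed and satisfy injectivity conditions. Here $\eta$ is unobserved, and $Z$ need not be complete for $U$. Elbers and Ridder (1982) use a covariate to separate a mixing distribution from an unknown transformation of time. Their covariate is independent of the latent variable and shifts a hazard proportionally. Dong and Shen (2018) and Frandsen and Lefgren (2018) compare ranks across covariate groups to test rank similarity under exogenous assignment. We maintain the rank restriction and ask whether such comparisons detect all confounding.

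Our results require a continuous treatment. They do not cover the binary college degree in the application of Tien (2023).

## 2 Setup

We observe an outcome $Y\in\mathbb R$, a treatment $A\in\mathbb R$, instruments $Z$, and a proxy $W\in\{0,1\}$. The instruments, the confounder $U\in\mathcal U$ and the outcome heterogeneity $\varepsilon$ take values in standard Borel spaces.

**Assumption 2.1 (Common confounding with a binary proxy).**

1. *Outcome:* $Y=Y(A)$, where $Y(a)=y(a,\varepsilon)$ for a measurable function $y$.
2. *Monotone first stage:* $A=h(Z,\eta)$, where $h(z,\cdot)$ is strictly increasing and the scalar $\eta$ has a continuous distribution function given $U$.
3. *Conditional exogeneity:* $(\varepsilon,\eta,W)\perp Z\mid U$.
4. *Proxy relevance:* For almost every $z$, $W$ and $A$ are dependent given $Z=z$.

Parts 1 to 3 are the monotone model of Tien (2023), with the independence conditions stated jointly. The variables $\varepsilon$ and $\eta$ may be dependent given $U$, so the treatment can have other confounders. The proxy may affect the outcome directly. Part 4 concerns observed variables only.

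We call the distribution of $(W,\eta)$ given $U$ the *mechanism*, and $g(u)=\Pr(W=1\mid U=u)$ the *response function*. The distribution of $U$ given $Z=z$ is $G_z$.

## 3 Learning the Confounding Structure

### 3.1 The rank curve

For a probability distribution $G$ on $\mathcal U$, let
$$F^G_w(e)=\int \Pr(W=w,\ \eta\le e\mid U=u)\,G(du),\qquad F^G=F^G_0+F^G_1 .$$
The *rank curve* of $G$ is the continuous function $C_G$ on $[0,1]$ with
$$C_G\big(F^G(e)\big)=F_1^G(e)\quad\text{for all } e. \tag{3.1}$$
It is well defined and 1-Lipschitz, because increments of $F_1^G$ are bounded by those of $F^G$. Hence any two rank curves satisfy
$$\|C-\tilde C\|_\infty\le\|F_1-\tilde F_1\|_\infty+\|F-\tilde F\|_\infty. \tag{3.2}$$
A rank curve is linear exactly when $W$ and $\eta$ are independent.

Let $V=F_{A\mid Z}(A\mid Z)$ be the control variable of Imbens and Newey (2009). Assumption 2.1 gives $V=F^{G_Z}(\eta)$. Therefore the rank curve of $G_z$ is observable:
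$$\tau^*(z):=C_{G_z},\qquad \tau^*(z)(v)=\Pr(W=1,\ V\le v\mid Z=z).$$
Proxy relevance says that $\tau^*(Z)$ is almost surely nonlinear.

**Definition 3.1 (Rank completeness).** The mechanism is *rank complete* on a set $\mathcal G$ of distributions if no two distinct members of $\mathcal G$ share a nonlinear rank curve.

### 3.2 Learning a control function

**Lemma 1.** *Let assumption 2.1 hold, and let the mechanism be rank complete on a set that contains $G_Z$ almost surely. For any $T=\tau(Z)$, the following are equivalent:*

1. $U\perp Z\mid T$;
2. $W\perp Z\mid (T,V)$;
3. *$\tau^*(Z)$ is almost surely a function of $T$.*

So $\tau^*(Z)$ is a sufficient index for the confounder. It is also minimal, and thus leaves as much instrument variation as possible. A complete proxy would reveal the same minimal index.

Rank completeness requires the confounder to move $(W,\eta)$, but that is not enough. Suppose $g$ is constant and $\eta=U+W+\nu$ with independent normal noise $\nu$. Then $\eta$ is complete for $U$, yet all translates of $G$ have the same rank curve. The next section shows when rank completeness holds.

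## 4 Rank Completeness

### 4.1 Normal noise and a monotone response function

Let $\mathcal U$ be an interval, and let
$$\eta=U+\upsilon W+\nu,\qquad \nu\sim N(0,1)\text{ independent of }(U,W). \tag{4.1}$$
The constant $\upsilon$ is a direct effect of the proxy on the treatment. The unit variance of $\nu$ fixes the scale of $U$. We call a curve *algebraic* if $P(v,C(v))\equiv0$ for some nonzero polynomial $P$.

**Theorem 1 (Normal noise).** *Let (4.1) hold, and let $g$ be continuous and strictly monotone.*

*(a) If $\upsilon=0$, the mechanism is rank complete on the set of all $G$ that satisfy at least one of these conditions:*

- *$\int e^{cu^2}G(du)<\infty$ for some $c>1/2$;*
- *$\int e^{cu^2}G(du)<\infty$ for some $c>0$, and $C_G$ is not algebraic.*

*(b) For any $\upsilon$, it is rank complete on the set of all $G$ with $\int e^{cu^2}G(du)<\infty$ for every $c>0$. This includes all distributions with bounded support.*

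Only the tails of $G$ are restricted. It may be discrete, continuous or singular. The response function may be a logit, a probit, or of unknown shape. For a normal $G$, the first condition says that its variance is smaller than that of the noise. The second condition allows any sub-Gaussian tails, unless the observed curve is of a very special form.

Theorem 1 rests on the following result, which places no restriction on the response function.

**Lemma 2 (Rigidity of normal mixtures).** *Let $\eta=S+\nu$, where $\nu\sim N(0,1)$ is independent of $(S,W)$ and $W$ is binary. Let $(\tilde\eta,\tilde S,\tilde W)$ be of the same form. Suppose $(W,\eta)$ and $(\tilde W,\tilde\eta)$ have the same nonlinear rank curve $C$, and $\mathbb E[e^{cS^2}]+\mathbb E[e^{c\tilde S^2}]<\infty$ for some $c>0$. If $c>1/2$, or if $C$ is not algebraic, then*
$$(\tilde W,\tilde\eta)\overset{d}{=}(W,\alpha\eta+\beta)\quad\text{for some }\alpha>0,\ \beta\in\mathbb R .$$

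In words, a binary variable turns an ordinal measurement into a cardinal one.

The constant $1/2$ in lemma 2 cannot be lowered. Let $X_1,X_2$ be copies of any bounded variable, let $N_1,N_2\sim N(0,2)$, and let $W$ be a fair coin, all independent. Let $\eta$ be the larger of $X_1+N_1$ and $X_2+N_2$ if $W=1$, and the smaller if $W=0$. Then $\eta=S+\nu$ with
$$\nu=\frac{N_1+N_2}{2},\qquad S=\frac{X_1+X_2}{2}+(2W-1)\frac{|X_1-X_2+N_1-N_2|}{2}.$$
The noise $\nu$ is standard normal and independent of $(S,W)$, and $\mathbb E[e^{cS^2}]<\infty$ for every $c<1/2$. The distribution function $F$ of $\eta$ is that of $X_1+N_1$, and $F_1=F^2/2$. So $C(v)=v^2/2$ whatever the distribution of $X_1$, and the conclusion of lemma 2 fails.

### 4.2 Linear response function

With a linear probability model for the proxy, normality is unnecessary. A variable $\nu$ is *self-decomposable* if, for each $c>1$, $c\nu$ is distributed as $\nu$ plus an independent variable. Examples are the normal, logistic, Laplace, Student, stable, gamma and log-normal distributions (Sato, 1999; Steutel and van Harn, 2004).

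**Theorem 2 (Self-decomposable noise).** *Let $U$ be scalar and $\eta=U+\nu$, where $\nu$ is continuously distributed, self-decomposable, and independent of $(U,W)$. Let $g(u)=\gamma_0+\gamma u$ on $\mathcal U$, with $\gamma\neq0$. Then all distributions $G,\tilde G$ on $\mathcal U$ satisfy*
$$\sup_e\left|\int_{-\infty}^e\big(F^G(t)-F^{\tilde G}(t)\big)\,dt\right|\le\frac{\|C_G-C_{\tilde G}\|_\infty}{|\gamma|}. \tag{4.2}$$
*The mechanism is rank complete on the set of all distributions on $\mathcal U$.*

Inequality (4.2) is a stability result. Instrument values with similar rank curves have similar distributions of the unobserved disturbance. The constant does not depend on the noise distribution or on $h$.

### 4.3 Confounders of any dimension

Now let $\mathcal U$ be any compact metric space, such as $[0,1]^d$ or $[0,1]^{\mathbb N}$, and let $\eta$ take values in $[0,1]$. Fix $r\in\{0,1,\dots,\infty\}$. Let $\mathcal K$ be the set of strictly positive conditional densities $k(e\mid u,w)$ of $\eta$ whose $e$-derivatives of orders $0$ to $r$ are jointly continuous. It carries the topology of uniform convergence of these derivatives. Let $\mathcal K_0\subset\mathcal K$ contain the densities that do not depend on $w$. Both are Baire spaces.

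**Theorem 3 (Generic first stage).** *Both statements hold for $\mathcal K$. They also hold for $\mathcal K_0$, with all functions in (b) taken free of $w$.*

*(a) For all $k$ in a countable intersection of dense open sets, and for every measurable $g$, the mechanism is rank complete on the set of all distributions on $\mathcal U$.*

*(b) Take $r=0$, and fix $g$ and a density $k_*$ in the class. Let $b_1,b_2,\dots$ be continuous functions of $(e,u,w)$ that integrate to zero over $e$, span a dense subspace of all such functions, and satisfy $\sum_j\|b_j\|_\infty<\min k_*$. Let*
$$k_\lambda=k_*+\sum_j\lambda_jb_j,$$
*with $\lambda_j$ independent and uniform on $[-1,1]$. Let $\mathcal G$ be a countable union of sets of finite upper box dimension in total variation. Then, with probability one, the mechanism is rank complete on $\mathcal G$.*

In part (a), one exceptional set serves all instruments and proxies. Part (b) gives genericity in probability around any starting density. It applies to $\mathcal G=\{G_z\}$ whenever $Z$ is Euclidean and $z\mapsto G_z$ is locally Hölder continuous in total variation. The statements for $\mathcal K_0$ show that no direct effect of the proxy is needed.

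Andrews (2017) shows that ordinary completeness is generic in certain classes of distributions. No such result can hold for a binary proxy alone once $U$ takes three values.

## 5 Point Identification

### 5.1 Identification with the control function

Given lemma 1, the arguments of Imbens and Newey (2009) and Tien (2023) apply to the new control variable.

**Theorem 4 (Causal effects).** *Let the conditions of lemma 1 hold, let $\mathbb E|Y|<\infty$, and set $T=\tau^*(Z)$. Then $\varepsilon\perp Z\mid T$ and $\varepsilon\perp A\mid(V,T)$.*

*(a) Suppose $Y(a)=m_0(a)+\varepsilon_Y$, where $\varepsilon_Y$ is an integrable function of $\varepsilon$. Suppose that, for integrable $m(A)$, $\mathbb E[m(A)\mid Z]$ is a function of $T$ only if $m(A)$ is constant. Then $m_0(A)$ is identified up to an additive constant.*

*(b) Let $\pi$ be a finite signed measure with $\int\mathbb E|Y(a)|\,|\pi|(da)<\infty$. Suppose the common support condition $|\pi|\otimes P_{V,T}\ll P_{A,V,T}$ holds. Then, without separability,*
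$$\int\mathbb E[Y(a)]\,\pi(da)=\iint\mathbb E[Y\mid A=a,V=v,T=t]\;P_{V,T}(dv,dt)\,\pi(da).$$

Both parts need instrument variation that is left over after fixing $G_Z$. This is the index sufficiency and relevance requirement of Tien (2023). Since $\tau^*(Z)$ is minimal, these conditions hold for it whenever they hold for some sufficient index.

### 5.2 Recovering a complete proxy

With normal noise and a bounded confounder, more than the control function is identified.

**Theorem 5 (Latent structure).** *Consider the model given by assumption 2.1, equation (4.1), and these conditions:*

- *$U$ is bounded, with essential supremum normalised to zero;*
- *$0<g<1$;*
- *for almost every $z$, $G_z$ has the same null sets as the distribution of $U$.*

*Then the distribution of $(A,Z,W)$ identifies $\upsilon$ and the distribution of $(A,Z,W,U)$. Moreover, $\eta$ is an identified function of $(A,Z)$.*

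The recovered $\eta$ is independent of $Z$ given $U$. Together with $W$ it yields $\eta-\upsilon W=U+\nu$, a continuous proxy that is complete for $U$. Theorem 5 needs neither index sufficiency nor a monotone response function.

It also has a consequence for proximal learning, where $U$ and $W$ account for all confounding.

**Corollary 1.** *Add the following to the model of theorem 5. The function $y$ is bounded, and $\varepsilon\perp(Z,\eta)\mid(U,W)$. For bounded $f$, $\mathbb E[f(A,W,U)\mid A,W,Z]=0$ implies $f(A,W,U)=0$. Then $\mathbb E[Y(a)]$ is identified for $P_A$-almost every $a$.*

The completeness condition on $Z$ remains. The second proxy, however, is binary, and it may affect both treatment and outcome.

## 6 Practical Guide

The approach takes four steps.

1. **Check proxy relevance.** The proxy must predict the treatment given the instruments.
2. **Find $T$.** Compute the ranks $V$. Look for an index $T$ such that $Z$ does not help to predict $W$ given $(T,V)$. If a constant $T$ passes, lemma 1 gives $Z\perp U$.
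3. **Check instrument relevance given $T$,** as required by theorem 4.
4. **Estimate** with $T$ as a covariate.

Conditional exogeneity, monotonicity and rank completeness concern unobservables and must be argued for. In particular, confounders that move neither the proxy nor the first stage disturbance cannot be detected.

Step 2 is easy when $Z$ takes finitely many values. Within each value, sort the sample by $A$ and plot the cumulative share of observations with $W=1$. By the argument for (3.2), this estimates $\tau^*(z)$ uniformly at rate $n^{-1/2}$ in a random sample. Merge the values whose curves differ by less than $n^{-1/4}$. At any fixed distribution, this recovers the level sets of $\tau^*$ with probability tending to one. No integral equation is solved.

## 7 Example: Ability Measured with Unequal Precision

Let $U$ be ability, $Z$ a vector of school grades, and $A$ a continuous measure of educational investment. Suppose $U\mid Z\sim N(\mu(Z),s^2(Z))$ with $0<s(Z)<1$, so that some transcripts are more informative than others. Let $\eta=U+\nu$ and $W=\mathbf 1\{U+\nu'>0\}$, with independent standard normal $\nu$ and $\nu'$.

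The proxy alone gives $\Pr(W=1\mid Z)=\Phi(t)$, where $t=\mu/\sqrt{1+s^2}$. The scalar $t$ passes the criterion $W\perp Z\mid t$. Yet mean ability $t\sqrt{1+s^2}$ generally still varies given $t$, so the instruments remain confounded.

Adding the rank gives
$$\Pr(W=1\mid V=v,Z)=\Phi\!\left(\frac{t+\rho\,\Phi^{-1}(v)}{\sqrt{1-\rho^2}}\right),\qquad \rho=\frac{s^2}{1+s^2}.$$
This function of $v$ determines $(t,\rho)$, and hence $(\mu,s)$. By theorem 1, the same control variable remains valid for any continuous, strictly monotone response function, and for any ability distributions that satisfy the tail condition.

## 8 Conclusion

When the first stage is monotone in a continuous disturbance, the proxy need not be as rich as the confounder. Under the conditions of any of theorems 1 to 3, one relevant binary proxy and the treatment rank reveal the minimal sufficient index of the instruments.

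Several questions remain open. Theorem 1 does not cover tails heavier than normal. Theorems 1, 3 and 5 give no rates, and the recovery of $\eta$ in theorem 5 may be severely ill-posed. We have also not developed inference with continuous instruments.

## 9 Proofs

### Section 3 proofs

**Proof of lemma 1.** Since $T$ is a function of $Z$, a variable is independent of $Z$ given $T$ exactly when its distribution given $Z$ is a function of $T$. So statement 1 says that $G_Z$ is a function of $T$.

The rank $V$ is uniform given $Z$. Hence statement 2 is equivalent to $(W,V)\perp Z\mid T$. The distribution of $(W,V)$ given $Z$ determines $\tau^*(Z)$ and is determined by it. So statements 2 and 3 are equivalent.

The curve $\tau^*(Z)=C_{G_Z}$ is a measurable function of $G_Z$, so 1 implies 3. Conversely, relevance and rank completeness give a Borel set of probability one on which $\tau^*(z)=\tau^*(z')$ implies $G_z=G_{z'}$. On this set, for any Borel set $B$ of distributions, the images under $\tau^*$ of $\{G_z\in B\}$ and $\{G_z\notin B\}$ are disjoint analytic sets. They are separated by a Borel set (Kechris, 1995, theorem 14.7). Thus $G_Z$ is a measurable function of $\tau^*(Z)$, and 3 implies 1. ∎

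### Section 4.1 proofs

For an entire function $\phi$, let $M(r,\phi)=\max_{|\zeta|=r}|\phi(\zeta)|$. We use the uniformisation theorem and three classical facts.

- **(P)** There is an absolute constant $b>0$ such that $M(r,\Gamma\circ q)\ge M\big(bM(r/2,q),\Gamma\big)$ for all entire $\Gamma$ and $q$ with $q(0)=0$ (Pólya, 1926).
- **(A)** A nonconstant entire function of order $\varrho$ has at most $2\varrho$ distinct finite asymptotic values, that is, limits along paths to infinity (the Denjoy–Carleman–Ahlfors theorem; Ahlfors, 1930).
- **(L)** If $\phi\not\equiv0$ is entire and $\log M(r,\phi)\le(s+o(1))r^2$ with $s\ge0$, then $\limsup_{x\to+\infty}x^{-2}\log|\phi(x)|\ge-s$. This follows because the values of the order-two Phragmén–Lindelöf indicator in two perpendicular directions have a nonnegative sum (Levin, 1964, chapter I).

Step 1 below is related to the construction of common right factors in Eremenko and Rubel (1996).

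**Proof of lemma 2.** Write $F_w(e)=\mathbb E[\mathbf 1\{W=w\}\Phi(e-S)]$ and $F=F_0+F_1$, and define $\tilde F_w$ and $\tilde F$ likewise. These functions are entire. The normal density satisfies $|\varphi(x+iy)|=e^{y^2/2}\varphi(x)$, so
$$|F_w(x+iy)-F_w(x)|\le|y|\,e^{y^2/2}F_w'(x).$$
Hence $F$ tends to $0$ and $1$ at the left and right ends of every horizontal line, and
$$\log M(r,F_w)\le\big(\tfrac12+o(1)\big)r^2. \tag{9.1}$$
Let $\kappa=c/(1+2c)$. Since $(x-s)^2/2+cs^2\ge\kappa x^2$ for all $s$, we have $F_w'(x)\le\mathbb E[e^{cS^2}]e^{-\kappa x^2}$. Therefore
$$|F_w(x)-F_w(\pm\infty)|=O\big(e^{-\kappa x^2}\big)\quad\text{as }x\to\pm\infty. \tag{9.2}$$
Note that $\kappa>1/4$ exactly when $c>1/2$.

Equality of the rank curves gives $F_w=\tilde F_w\circ\psi$ on $\mathbb R$, where $\psi=\tilde F^{-1}\circ F$ is an increasing homeomorphism. We must show that $\psi$ is affine.

*Step 1: A common factorisation.* The curve $C=F_1\circ F^{-1}$ is real analytic on $(0,1)$. Let $\mathcal R$ be the Riemann surface of its complete analytic continuation, with algebraic branch points adjoined (Weyl, 1964). Keep only the points where both argument and value are finite. Then $\mathcal R$ is connected and carries two holomorphic functions, the argument $v$ and the value $C$.

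If $F'(\zeta)\ne0$, the local inverse of $F$ at $\zeta$ defines a germ $F_1\circ F^{-1}$ at $F(\zeta)$. This germ is a continuation of $C$, because $\{F'\neq0\}$ is connected. It is therefore a point $p(\zeta)\in\mathcal R$.

If $F'(\zeta)=0$, choose a local coordinate $t$ with $F=F(\zeta)+t^m$. Then $F_1$ is a convergent Puiseux series in $v-F(\zeta)$. This again defines a point $p(\zeta)\in\mathcal R$, with local parameter $t^l$ for some divisor $l$ of $m$.

Thus $p:\mathbb C\to\mathcal R$ is holomorphic, with $F=v\circ p$ and $F_1=C\circ p$. Define $\tilde p$ in the same way. For real $e$, both $p(e)$ and $\tilde p(\psi(e))$ are the germ of $C$ at $F(e)$. So $p=\tilde p\circ\psi$ on $\mathbb R$.

The surface $\mathcal R$ is not compact, since $v$ is holomorphic and nonconstant. Its universal cover is not the disc, since $p$ would then lift to a bounded nonconstant entire function. By uniformisation, the cover is $\mathbb C$. Lift $p$ and $\tilde p$ to entire functions $q$ and $\tilde q$ with $q(0)=\tilde q(\psi(0))$. Pull $v-C$ and $C$ back to entire functions $\Gamma_0$ and $\Gamma_1$ on the cover. By uniqueness of lifts,
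$$F_w=\Gamma_w\circ q,\qquad \tilde F_w=\Gamma_w\circ\tilde q,\qquad q=\tilde q\circ\psi\ \text{ on }\mathbb R .$$

It suffices to show that $q$ is affine, because the same argument applies to $\tilde q$. After a translation, assume $q(0)=0$. Put $\Gamma=\Gamma_0+\Gamma_1$. As $C$ is nonlinear, $F_0'$ and $F_1'$ are linearly independent. Hence so are $\Gamma_0'$ and $\Gamma_1'$.

*Step 2: $q$ is not a polynomial of degree $d\ge2$.* Suppose it is. By (P) and (9.1), $\Gamma$ has order at most $2/d$. It has the asymptotic values $1$ and $0$ along $q(x)$ as $x\to\pm\infty$. So (A) forces $d=2$. Then $q(\zeta)=q(\zeta_0-\zeta)$ for some $\zeta_0\in\mathbb C$, and hence $F(x)=F(\zeta_0-x)$. As $x\to+\infty$, the left side tends to $1$ and the right side to $0$, a contradiction.

*Step 3: $q$ is not transcendental.* Suppose it is. Then $M(r,q)$ grows faster than every power of $r$. By (P) and (9.1), $\Gamma$ has order zero. By (A), it has no finite asymptotic value.

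The cluster set of $q(x)$ on the Riemann sphere as $x\to+\infty$ is connected. It lies in the countable set $\Gamma^{-1}(1)\cup\{\infty\}$, so it is a single point. That point is not $\infty$, since $1$ would then be an asymptotic value. The same reasoning applies as $x\to-\infty$. Thus $q(x)\to a_\pm\in\mathbb C$ as $x\to\pm\infty$. Since $\Gamma(a_+)=1$ and $\Gamma(a_-)=0$, we have $a_+\ne a_-$.

Let $n$ be the larger of the degrees of $\Gamma_0$ and $\Gamma_1$, with $n=\infty$ if either is transcendental. Then
$$\log M(r,q)\le\Big(\frac1{2n}+o(1)\Big)r^2. \tag{9.3}$$
For finite $n$, this follows from (9.1) and $|q|^n=O(1+|F_0|+|F_1|)$. For $n=\infty$, it follows from (P) and (9.1), because a transcendental $\Gamma_w$ has $\log M(s,\Gamma_w)/\log s\to\infty$.

Let $n_\pm$ be the smaller of the orders to which $\Gamma_0-\Gamma_0(a_\pm)$ and $\Gamma_1-\Gamma_1(a_\pm)$ vanish at $a_\pm$. These orders are finite. By (9.2),
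$$|q(x)-a_\pm|^{n_\pm}=O\big(e^{-\kappa x^2}\big)\quad\text{as }x\to\pm\infty .$$
Apply (L) to $\zeta\mapsto q(\pm\zeta)-a_\pm$, using (9.3). This gives
$$\frac{\kappa}{n_\pm}\le\frac1{2n}. \tag{9.4}$$
So $n$ is finite. The graph of $C$ then lies on the polynomially parametrised curve $(\Gamma,\Gamma_1)$, and $C$ is algebraic.

By hypothesis we must therefore have $c>1/2$, so $\kappa>1/4$. Now (9.4) gives $n_\pm>n/2$, and hence $n_++n_-\ge n+1$. Both $\Gamma_0'$ and $\Gamma_1'$ have degree at most $n-1$. Both are divisible by
$$(t-a_+)^{n_+-1}(t-a_-)^{n_--1},$$
which has degree at least $n-1$. They are therefore proportional, contradicting their independence.

Hence $q$ and $\tilde q$ are affine, and so is $\psi$. ∎

**Proof of theorem 1.** Let $G$ and $\tilde G$ lie in the stated set and share a nonlinear rank curve. Lemma 2 applies with $S=U+\upsilon W$. Exchanging $G$ and $\tilde G$ if necessary, assume $\alpha\ge1$, and put $\sigma^2=\alpha^2-1$. Dividing the conditional characteristic functions by that of the noise gives
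$$(\tilde W,\tilde S)\overset d=(W,\ \alpha S+\beta+\sigma N), \tag{9.5}$$
where $N$ is an independent standard normal variable.

We first exclude $\alpha>1$. In case (b), (9.5) would give $\mathbb E[e^{c\tilde S^2}]=\infty$ for $c>1/(2\sigma^2)$, contrary to assumption.

In case (a), $S=U$, and $\tilde G$ would have a positive density on all of $\mathbb R$. Move the origin of $U$ to $-\beta/(\alpha-1)$, so that $\beta=0$. Compute $\Pr(\tilde W=1\mid\tilde U=u')$ from (9.5) and equate it with $g(u')$:
$$\int\big(g(u)-g(u')\big)\exp\Big(-\frac{(u'-\alpha u)^2}{2\sigma^2}\Big)G(du)=0 .$$
This holds for almost every $u'$, and by continuity for all $u'$. Multiplying by $e^{-u'^2/2}$ turns the exponential into
$$K(u,u')=\exp\Big(-\frac{\alpha^2(u^2+u'^2)-2\alpha uu'}{2\sigma^2}\Big),$$
which is symmetric and takes values in $(0,1]$. Multiply by $g(u')$, integrate over $G(du')$, and use the symmetry:
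$$\iint\big(g(u)-g(u')\big)^2K(u,u')\,G(du)\,G(du')=0 .$$
So $g$ is $G$-almost surely constant. Then $W$ and $\eta$ are independent and the curve is linear, a contradiction.

Thus $\alpha=1$, and (9.5) gives $(\tilde W,\tilde U)\overset d=(W,U+\beta)$. It follows that $g(u+\beta)=g(u)$ for $G$-almost every $u$. Strict monotonicity gives $\beta=0$, so $\tilde G=G$. ∎

### Section 4.2 proofs

**Proof of theorem 2.** As $0\le g\le1$, the set $\mathcal U$ is bounded. Let $\xi=G-\tilde G$, $D=F^G-F^{\tilde G}$, and $\delta=\|C_G-C_{\tilde G}\|_\infty/|\gamma|$. Define
$$H_0(x)=\int(x-u)_+\,\xi(du),\qquad H_c(e)=\mathbb E[H_0(e-c\nu)]\quad(c\ge1).$$
The function $H_0$ is bounded, because $\xi$ has total mass zero. We have $H_1(e)=\int_{-\infty}^eD$, with $H_1(-\infty)=0$ and
$$H_1(+\infty)=-\int u\,\xi(du)=-\frac{C_G(1)-C_{\tilde G}(1)}{\gamma}\le\delta .$$
So $\sup H_1\le\delta$ unless the supremum is attained at some finite $e^*$. In that case $D(e^*)=0$.

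By self-decomposability, $H_c$ is an average of translates of $H_1$ for each $c>1$. Hence $H_c(e^*)\le H_1(e^*)$.

Let $\Lambda(t)=\int_0^tF_\nu$. Then
$$H_c(e)=\int c\,\Lambda\big((e-u)/c\big)\,\xi(du),$$
since both sides have the same derivative in $e$ and vanish at $-\infty$. Taking the right derivative in $c$ at $c=1$ gives
$$0\ge H_1(e^*)-e^*D(e^*)+\int u\,F_\nu(e^*-u)\,\xi(du).$$
Let $v^*=F^G(e^*)=F^{\tilde G}(e^*)$. Because $D(e^*)=0$, the last integral equals
$$\frac{F_1^G(e^*)-F_1^{\tilde G}(e^*)}{\gamma}=\frac{C_G(v^*)-C_{\tilde G}(v^*)}{\gamma}.$$
Thus $H_1(e^*)\le\delta$. Exchanging $G$ and $\tilde G$ proves (4.2).

Equal curves now imply $F^G=F^{\tilde G}$. A self-decomposable distribution is infinitely divisible, so its characteristic function has no zeros (Sato, 1999, sections 7 and 15). Hence $G=\tilde G$. ∎

### Section 4.3 proofs

The category argument in (a) follows the pattern of the embedding theorems in Hurewicz and Wallman (1941). The covering argument in (b) follows Sauer et al. (1991).

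**Proof of theorem 3(a).** We work with arbitrary joint distributions $P$ of $(U,W)$, which covers every $g$. They form a compact space in the Wasserstein metric. For $\mathcal K$, let $\mathcal O$ be the open set where $0<P(W=1)<1$. For $\mathcal K_0$, let it be the open set where $U$ and $W$ are dependent. In either case, a nonlinear curve implies $P\in\mathcal O$.

The set of distinct pairs in $\mathcal O^2$ is a countable union of compact sets. Fix one such set $\mathcal C$. It suffices to show that the densities $k$ which give different curves to the two members of every pair in $\mathcal C$ form a dense open set. By (3.2), the curve is continuous in $(k,P)$. Compactness of $\mathcal C$ then gives openness.

*Approximation.* Fix $k$. Take a finite continuous partition of unity $(\phi_i)$ on $\mathcal U$ with supports of diameter at most $\delta$, and a point $u_i$ in each support. Approximate $k$ by
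$$\sum_i\phi_i(u)\,K_{iw}'(e),$$
where $K_{iw}$ is a polynomial distribution function on $[0,1]$ whose positive density is close to $k(\cdot\mid u_i,w)$. For $\mathcal K_0$, take $K_{i0}=K_{i1}$. Apart from this identification, we can give the $K_{iw}$ *distinct prime degrees*. To do so, mix each with a sufficiently small multiple of $e^\ell$, for a different large prime $\ell$. Such densities come arbitrarily close to $k$ as $\delta\to0$.

Under the approximating density, $F_w=\sum_i\theta_{iw}K_{iw}$, where $\theta_{iw}=\mathbb E_P[\phi_i(U)\mathbf 1\{W=w\}]$. The distribution with mass $\theta_{iw}$ at $(u_i,w)$ is within $\delta$ of $P$. So for small $\delta$, every pair in $\mathcal C$ has discretisations that are distinct and lie in $\mathcal O$. Hence $\theta\ne\tilde\theta$. Also $F_0,F_1$ are linearly independent, as are $\tilde F_0,\tilde F_1$.

*Separation.* Suppose such a pair has equal curves. Then $F_w=\tilde F_w\circ\psi$ for an increasing homeomorphism $\psi$ of $[0,1]$.

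The span of $\tilde F_0$ and $\tilde F_1$ contains polynomials of two different prime degrees. The degree of the field extension $\mathbb R(t)\supset\mathbb R(\tilde F_0,\tilde F_1)$ divides both primes, so it is one. Thus $t$ is a rational function of $\tilde F_0(t)$ and $\tilde F_1(t)$. Substituting $t=\psi(e)$ shows that $\psi$ is rational.

The identity $F=\tilde F\circ\psi$ excludes finite poles, so $\psi$ is a polynomial. By symmetry, so is $\psi^{-1}$. Hence $\psi$ is affine. It fixes $0$ and $1$, so it is the identity. Linear independence of the $K_{iw}$ for each $w$ gives $\theta=\tilde\theta$, a contradiction. ∎

**Proof of theorem 3(b).** By countable additivity, we may assume that $\mathcal G$ is covered by $O(\delta^{-d})$ total variation balls of radius $\delta$. Fix an integer $m>2d$.

Call $(\lambda,G,\tilde G)$ a *collision* if $G\ne\tilde G$ share a nonlinear curve under $k_\lambda$. It is of the first kind if $F^G=F^{\tilde G}$, and of the second kind otherwise. For each collision, we construct a map $\Delta(\lambda,G,\tilde G)\in\mathbb R^m$. It vanishes at all collisions of that kind, and its derivative with respect to the density is onto at the given collision. We use perturbations $\chi'(e)\phi(u,w)$, where $\phi$ is continuous and $\chi$ is smooth with compact support in $(0,1)$.

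*First kind.* Take distinct $e_1,\dots,e_m\in(0,1)$, and let $\Delta_i=F^G(e_i)-F^{\tilde G}(e_i)$. For $\phi$ free of $w$, the derivative is $\chi(e_i)\int\phi\,d(G-\tilde G)$. As $G\ne\tilde G$, these vectors span $\mathbb R^m$.

*Second kind.* The quantile functions $Q$ and $\tilde Q$ of $F^G$ and $F^{\tilde G}$ differ. So $Q(I)$ and $\tilde Q(I)$ are disjoint for some interval $I\subset(0,1)$. Take distinct $v_1,\dots,v_m\in I$, and let $\Delta_i=C_G(v_i)-C_{\tilde G}(v_i)$. Differentiating (3.1) shows that the derivative of $C_G(v)$ is
$$\chi\big(Q(v)\big)\;\mathbb E_G\big[\big(W-C_G'(v)\big)\phi(U,W)\big].$$
For each $v$, the expectation is nonzero for some admissible $\phi$. In $\mathcal K$ this holds because $W$ is not constant. In $\mathcal K_0$ it holds because $g(U)$ is not constant. A function $\chi$ supported close to $Q(v_i)$ therefore moves $\Delta_i$ alone, and the derivative is onto.

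The derivatives are continuous in the perturbation, and the $b_j$ span a dense subspace. Hence $\Delta$ has a nonsingular Jacobian in some $m$ coordinates of $\lambda$ at the collision. This Jacobian is continuous in $(\lambda,G,\tilde G)$, because the densities are continuous and bounded away from zero.

Choose a small product neighbourhood $\mathcal N_1\times\mathcal N_2$ of the collision, with $\mathcal N_1$ convex. On it, $\Delta$ satisfies a uniform lower Lipschitz bound in those $m$ coordinates. By Fubini's theorem, uniformly over pairs in $\mathcal N_2$,
$$\Pr\big(\lambda\in\mathcal N_1,\ |\Delta(\lambda,G,\tilde G)|\le\delta\big)=O(\delta^m).$$
By (3.2), $\Delta$ is uniformly Lipschitz in $(G,\tilde G)$. Cover $\mathcal N_2$ by $O(\delta^{-2d})$ balls of radius $\delta$ with centres in $\mathcal N_2$. The probability that $\lambda\in\mathcal N_1$ and $\Delta$ vanishes at some pair in $\mathcal N_2$ is then $O(\delta^{m-2d})$. Letting $\delta\to0$ shows that it is zero.

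By separability, countably many such neighbourhoods cover the collisions of each kind. ∎

### Section 5 proofs

**Proof of theorem 4.** By lemma 1, $G_Z$ is a function of $T$. The distribution of $(\varepsilon,\eta)$ given $Z$ is $\int\Pr(\,\cdot\mid U=u)\,G_Z(du)$, so $(\varepsilon,\eta)\perp Z\mid T$.

The rank $V=F^{G_Z}(\eta)$ is a function of $(\eta,T)$. Hence $\varepsilon\perp Z\mid(V,T)$. The treatment is almost surely the $V$-quantile of its distribution given $Z$. It is thus a function of $(V,Z)$, and $\varepsilon\perp A\mid(V,T)$.

For (a), $\mathbb E[Y-m_0(A)\mid Z]=\mathbb E[\varepsilon_Y\mid T]$ is a function of $T$. If $m$ has the same property, then $\mathbb E[m(A)-m_0(A)\mid Z]$ is a function of $T$. So $m(A)-m_0(A)$ is constant.

For (b), conditional independence gives
$$\mathbb E[Y\mid A=a,V=v,T=t]=\mathbb E[y(a,\varepsilon)\mid V=v,T=t]$$
almost everywhere under $P_{A,V,T}$. By the support condition, it also holds almost everywhere under $|\pi|\otimes P_{V,T}$. Integration gives the formula. ∎

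**Proof of theorem 5.** Take two structures in the model with the same distribution of $(A,Z,W)$. For almost every $z$, they share the nonlinear curve $\tau^*(z)$. Lemma 2 gives (9.5) conditionally on $Z=z$. Since $\tilde S$ is bounded, $\sigma=0$. So, given $Z=z$,
$$(\tilde W,\tilde U+\tilde\upsilon\tilde W)\overset d=(W,\ U+\upsilon W+\beta(z)).$$
By overlap and $0<g<1$, the essential supremum of $U$ given $(Z,W)=(z,w)$ is zero. The same holds in the second structure. Therefore $\tilde\upsilon w=\upsilon w+\beta(z)$ for $w=0,1$. This gives $\beta(z)=0$ and $\tilde\upsilon=\upsilon$.

The distribution of $(U,W,\eta)$ given $Z$ is thus identified. Finally, $\eta=(F^{G_Z})^{-1}(V)$, and $A$ is almost surely the $F^{G_Z}(\eta)$-quantile of its observed distribution given $Z$. ∎

**Proof of corollary 1.** Let $m(a,w,u)=\mathbb E[y(a,\varepsilon)\mid W=w,U=u]$. The added independence condition gives
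$$\mathbb E[Y\mid A,W,Z]=\mathbb E[m(A,W,U)\mid A,W,Z].$$
By theorem 5, the distribution of $(A,Z,W,U)$ is identified. By completeness, the equation determines the bounded function $m$ almost everywhere under $P_{A,W,U}$.

The distribution of $(W,U)$ given $(A,Z)$ is proportional to $\varphi(\eta-u-\upsilon w)\,g(u)^w(1-g(u))^{1-w}\,G_Z(du)$. By overlap, it has the same null sets as $P_{W,U}$. Hence $P_A\otimes P_{W,U}\ll P_{A,W,U}$. It follows that $\mathbb E[Y(a)]=\mathbb E[m(a,W,U)]$ is identified for $P_A$-almost every $a$. ∎
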